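# POLYNOMIAL-TIME BLIND SEPARATION OF A FIXED NUMBER OF GENERIC EXPONENTIAL POLYNOMIALS FROM NEARLY MINIMAL DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $K$ sensors record unknown noise-free mixtures of $R\geq K\geq2$ exponential polynomials of orders $L_1,\dots,L_R$ without common poles. De Lathauwer's tensor method separates the sources from $2\sum L_r-1$ samples. A parameter count only requires $N_*=\max(2\max L_r,\lceil 2\sum L_r/K\rceil)$ samples, which can be far fewer than the number of poles. We show that, for a fixed bound on $R$ and fixed $\varepsilon>0$, generic mixtures can be separated from $(1+\varepsilon)N_*+O(1)$ samples with polynomially many exact arithmetic operations. The algorithm also finds $R$ and the orders. It works by computing, from the data, a determined system of nonlinear differential equations for the generating functions of the sensor signals. The exponent in the running time depends on $\varepsilon$ and on the bound on $R$, and is very large.

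**Key words.** blind signal separation, underdetermined mixture, exponential polynomial, block term decomposition, Padé approximation, jet differential

**AMS subject classifications.** 15A69, 41A21, 68W30, 94A12

## 1. Introduction

Section 1.1 fixes the notation and the signal model. Section 1.2 reviews how many samples the known methods need. Section 1.3 states the results and describes the plan of the paper.

### 1.1. Preliminaries

**1.1.1. Notation.** Vectors and matrices are set in boldface, and $\mathbf m_r$ is the $r$th column of $\mathbf M$. We write $\mathbb F=\mathbb C(x)$ and $\mathbb P^1=\mathbb C\cup\{\infty\}$. For $\xi\in\mathbb P^1$, $\operatorname{ord}_\xi$ is the order of vanishing at $\xi$, and $\mathcal O_\xi\subset\mathbb F$ is the ring of functions without a pole at $\xi$. The derivation $D=d/dx$ maps every $\mathcal O_\xi$, including $\mathcal O_\infty$, into itself. The degree of a rational function is its number of poles in $\mathbb P^1$, counted with multiplicity. For $\mathbf y\in\mathcal O_0^K$, the matrix $\tau_N(\mathbf y)\in\mathbb C^{K\times N}$ holds the first $N$ Taylor coefficients at $0$.

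An *operation* is an exact arithmetic operation or comparison on real numbers. Complex numbers are stored as pairs. Algebraic numbers in the output are given exactly, as designated roots of polynomials.

**1.1.2. Basic definitions.** An exponential polynomial is a signal $\sum_f c_f(t)\lambda_f^t$, $t=0,1,\dots$, with nonzero polynomials $c_f$ and distinct nonzero *poles* $\lambda_f$. The multiplicity of $\lambda_f$ is $\mu_f=\deg c_f+1$, and the *order* of the signal is $L=\sum\mu_f$. Its generating function is a reduced fraction $p/q$ with $q=\prod(1-\lambda_fx)^{\mu_f}$ and $\deg p<L$.

**Definition 1.1.** A *model* $\theta$ with $R$ sources of orders $L_1,\dots,L_R\geq1$ consists of a matrix $\mathbf M\in\mathbb C^{K\times R}$ and polynomials $p_r,q_r$ with $\deg p_r<L_r$, $\deg q_r\leq L_r$ and $q_r(0)=1$. We put

$$s_r=\frac{p_r}{q_r},\qquad \mathbf y_\theta=\sum_{r=1}^R\mathbf m_rs_r,\qquad \Lambda=\sum_{r=1}^RL_r .$$

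The model *fits* $\mathbf Y\in\mathbb C^{K\times N}$ if $\tau_N(\mathbf y_\theta)=\mathbf Y$. Two models are *essentially equal* if their terms $\mathbf m_rs_r$ agree up to order.

**Definition 1.2.** A model is *separated* if $\deg q_r=L_r$, the fractions $p_r/q_r$ are reduced, the $q_r$ are pairwise coprime, $\mathbf M$ has rank $K$, and any two columns of $\mathbf M$ are linearly independent.

This is the setting of [3, Theorem 5.1], with redundant sensors removed.

**Definition 1.3.** A model is *$N_0$-regular* if the linear map

$$(a_1,\dots,a_R)\mapsto\tau_{N_0}\Big(\sum_{r=1}^R\mathbf m_r\frac{a_r}{q_r^2}\Big),\qquad a_r\in\mathbb C[x],\quad\deg a_r<2L_r, \tag{1.1}$$

is injective.

For a separated model, this says that the Jacobian of the first $N_0$ samples with respect to the $2\Lambda$ source parameters has full column rank. The condition does not involve the numerators $p_r$. It requires $N_0\geq N_*$, where

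$$N_*=\max\Big(2\max_rL_r,\ \Big\lceil\frac{2\Lambda}{K}\Big\rceil\Big). \tag{1.2}$$

### 1.2. Known methods

De Lathauwer [3] arranged the samples in a tensor with Hankel slices and decomposed it in rank-$(L_r,L_r,1)$ terms. For a separated model and $N\geq2\Lambda-1$, the sources then follow from a generalized eigenvalue decomposition. Domanov and De Lathauwer [7] enlarged the range in which such a tensor decomposition can be computed algebraically. The conditions in [7, Table 1.1] that allow $K<R$ still need a slice dimension larger than $\Lambda-\min L_r$. Govindarajan, Epperly, and De Lathauwer [8] treated common poles by first computing a canonical polyadic decomposition and then a sparse factorization.

One can also find all poles by multichannel realization [13, 15] and group them afterwards. This needs a block Hankel matrix of rank $\Lambda$, and about $\Lambda(1+1/K)$ samples. If $R$ is fixed, one can first search for combinations of the sensors that cancel $c<K$ sources. For equal orders $L$, this leads to about

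$$\min_{0\leq c<K}\,(R-c)L\Big(1+\frac1{K-c}\Big) \tag{1.3}$$

samples.

When $\mathbf M$ has full column rank, $R+2L$ samples determine generic sums of $L$ exponentials [6, Theorem 5]. In that case each source is a combination of the sensor signals. When $2\leq K<R$, no combination isolates a source, and (1.3) exceeds $N_*\approx2RL/K$ by a factor that can be arbitrarily large. We know of no earlier polynomial-time method that closes this gap, even for given $\mathbf M$.

### 1.3. Goals and organization

We show that the gap can be closed, up to a factor $1+\varepsilon$, when the number of sources is bounded. Fix integers $\bar R\geq K\geq2$ and a rational $\varepsilon>0$. For a record of length $N$ put

$$N_0=\Big\lfloor\frac{N-K\bar R}{1+\varepsilon}\Big\rfloor. \tag{1.4}$$

**Theorem 1.4.** *There is a deterministic algorithm whose only input is $\mathbf Y\in\mathbb C^{K\times N}$, which uses $N^{O(1)}$ operations with constants depending on $\bar R$ and $\varepsilon$, and which has the following properties.*

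(a) *If some separated $N_0$-regular model with at most $\bar R$ sources fits $\mathbf Y$, then the algorithm returns such a model.*

(b) *Fix the mixing matrix and the denominators of any separated $N_0$-regular model $\theta$ with at most $\bar R$ sources. For all numerators outside a proper algebraic subset, the algorithm applied to $\tau_N(\mathbf y_\theta)$ returns a model essentially equal to $\theta$.*

**Theorem 1.5.** *Let $K\leq R\leq\bar R$, and let the orders $L_1,\dots,L_R$ be given.*

(a) *Let $N\geq(1+\varepsilon)N_*+K\bar R$, and prescribe the pole multiplicities of each source arbitrarily. For almost all mixing matrices, poles and numerators, the algorithm returns the true model, up to essential equality, from $N$ samples.*

(b) *If $N<N_*$, then every neighborhood of a separated model contains infinitely many essentially different separated models with the same mixing matrix, orders and first $N$ samples.*

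*Example 1.* Take $K=10$ sensors and $R=20$ sources of order $L$. The bound in [3] is $40L-1$, and (1.3) exceeds $17L$. Theorem 1.5 needs $4(1+\varepsilon)L+O(1)$ samples, although every sensor sees $20L$ poles. With fewer than $4L$ samples, no method recovers generic models of these orders.

The main tool is Theorem 2.3. It concerns a rational solution of an underdetermined system of algebraic differential equations. If the tangent bundle along the solution has sufficiently negative degree, then a further, independent equation for the solution can be computed by linear algebra from the system alone.

Two lines of work underlie this tool. Brakensiek, Chen, Putterman, Zhang, and Zheng [2] list decoded Reed–Solomon codes up to capacity by interpolating a differential equation in derivatives that are not observed; see also [10, 12]. Green and Griffiths [9] and Demailly [4] constructed differential equations for entire curves in projective varieties. The concentration estimate in Lemma 2.4 and the twist by a determinant follow ideas of [4], and an induction over the equations already found appears in [5].

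In [2, 10, 12] there is one unknown function, so one equation is enough. We need $K$ equations. Each must be constructed on the possibly singular solution set of the earlier ones, with bounds that are uniform in $N$. We achieve this with an almost invariant subspace in the spirit of Følner (Lemma 2.5).

Section 2 proves Theorem 2.3. Section 3 applies it to blind separation, and section 4 solves the resulting equations. Section 5 treats uniqueness, and section 6 the number of samples. Section 7 discusses the limitations of the result.

## 2. Differential equations for rational solutions

### 2.1. Definitions and statement

A *differential polynomial* in $\mathbf u=(u_1,\dots,u_n)$ is a complex polynomial in $x$ and the variables $u_a^{(l)}$, $l\geq0$. Its *order* $o$ is the largest $l$ that occurs. Its *symbol* is the row of its partial derivatives with respect to $u_1^{(o)},\dots,u_n^{(o)}$. The total derivative $DP$ has the same symbol as $P$.

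Given an integer $H\geq1$, we say that $P$ has *size at most $e$* if its order and its total degree in the $u_a^{(l)}$ are at most $e$, and its degree in $x$ is at most $eH$.

**Definition 2.1.** Let $\mathbf P=(P_1,\dots,P_c)$ have the $c\times n$ symbol matrix $\mathbf A$. A vector $\mathbf f\in\mathbb F^n$ is a *nonsingular solution* if $\mathbf P(\mathbf f)=0$ and $\mathbf A(\mathbf f)$ has rank $c$ over $\mathbb F$.

We use the following description of vector bundles on $\mathbb P^1$. Let $V$ be an $\mathbb F$-vector space of dimension $d$. A *bundle* in $V$ is a family of free $\mathcal O_\xi$-submodules $V_\xi\subset V$ of rank $d$, such that a fixed basis of $V$ is a basis of all but finitely many $V_\xi$. Its *degree* is $\sum_\xi\operatorname{ord}_\xi\det\mathbf Z_\xi$, where $\mathbf Z_\xi$ expresses the fixed basis in a basis of $V_\xi$.

Passing to a smaller bundle $(V'_\xi)$ lowers the degree by $\sum_\xi\dim_{\mathbb C}V_\xi/V'_\xi$. By the Riemann–Roch theorem [11], a bundle with $\bigcap_\xi V_\xi=0$ has degree at most $-d$.

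**Definition 2.2.** Let $\mathbf f$ be a nonsingular solution, $V=\ker\mathbf A(\mathbf f)$ and $d=n-c$. We call $\mathbf f$ *covered* if, for every $\xi\in\mathbb P^1$, a vector $\mathbf v\in V$ is determined by those entries $v_a$ for which $f_a\in\mathcal O_\xi$. In that case

$$V_\xi=\{\mathbf v\in V:\ v_a\in\mathcal O_\xi\text{ whenever }f_a\in\mathcal O_\xi\}$$

defines the *tangent bundle* along $\mathbf f$. Its degree is denoted by $\delta(\mathbf P,\mathbf f)$.

Let $\pi_I$, $|I|=d$, be the maximal minors of an $n\times d$ basis matrix of $V$. Then

$$\delta(\mathbf P,\mathbf f)=\sum_{\xi\in\mathbb P^1}\min\{\operatorname{ord}_\xi\pi_I:\ f_a\in\mathcal O_\xi\text{ for all }a\in I\}. \tag{2.1}$$

Indeed, if $I$ attains the minimum at $\xi$, Cramer's rule shows that $\mathbf v\mapsto\mathbf v_I$ maps $V_\xi$ isomorphically onto $\mathcal O_\xi^d$.

*Example 2.* Let $s$ be the generating function of an exponential polynomial of order $L$, and let $\hat s$ be its Taylor polynomial of degree less than $N$. The system $u_1u_2=1$, $x^Nu_3=u_1-\hat s$ has a covered solution with $f_1=s$. The space $V$ is spanned by $(1,-s^{-2},x^{-N})$, and (2.1) gives $\delta=2L-N$. Thus $-\delta$ is the excess of samples over parameters.

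**Theorem 2.3.** *Fix $n$, $e$ and $\gamma>0$. There are a constant $e'$ and an algorithm with the following property. Given $H$ and a system $\mathbf P$ of $c$ equations of size at most $e$, with $1\leq c<n$, the algorithm computes in $O(H^3)$ operations a list of at most $e'$ differential polynomials of size at most $e'$. For every covered nonsingular solution $\mathbf f$ with*

$$\max_a\deg f_a\leq H,\qquad\delta(\mathbf P,\mathbf f)\leq-\gamma H,$$

*the list contains a polynomial $P_{c+1}$ of positive order such that $\mathbf f$ is a nonsingular solution of $(P_1,\dots,P_{c+1})$.*

### 2.2. An almost invariant subspace

Consider variables $\mathbf T_i=(T_{1i},\dots,T_{di})^T$, $1\leq i\leq k$, and give $T_{ai}$ weight $i$. For a monomial $\alpha$, let $\operatorname{wt}\alpha$ be its weight and $\deg_a\alpha$ its total degree in $T_{a1},\dots,T_{ak}$. Let $\mathcal M$ be the set of monomials of weight at most $m$. Put

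$$\ell_k=\sum_{i=1}^k\frac1i,\qquad j=\Big\lfloor\frac{m\ell_k}{dk+1}\Big\rfloor,\qquad \operatorname{dev}\alpha=m-\operatorname{wt}\alpha+\sum_{a=1}^d|\deg_a\alpha-j|. \tag{2.2}$$

The next lemma shows that $\operatorname{dev}\alpha$ is typically smaller than $j$ by a factor of order $\log k$. We write $\|\cdot\|_\nu$ for the $L^\nu$ norm of a random variable, and equip $\mathcal M$ with the uniform distribution.

**Lemma 2.4.** *For integers $d,\nu\geq1$ there is a constant $C_0$ such that, for every $k$ and all sufficiently large $m$, we have $\|\operatorname{dev}\|_\nu\leq C_0m/k$.*

*Proof.* Let $\alpha_{ai}$ be the exponents of $\alpha$. Put $X_{ai}=i\alpha_{ai}/m$ and $X_0=1-\operatorname{wt}\alpha/m$. As $m\to\infty$, the vector $X$ converges in distribution to the uniform distribution on the simplex with $dk+1$ coordinates. It therefore suffices to bound, under that distribution, the norms of $X_0$ and of

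$$\sum_i\frac{X_{ai}}i-\frac{\ell_k}{dk+1}=\sum_lc_lX_l$$

by a constant times $1/k$. Here $(c_l)$ is obtained by subtracting the mean from a vector with entries $1,\frac12,\dots,\frac1k,0,\dots,0$. Hence $\sum c_l=0$, $|c_l|\leq1$ and $\sum c_l^2<2$.

Write $X_l=E_l/S$, where the $E_l$ are independent standard exponential variables and $S=\sum E_l$. Then $S$ is independent of $X$, and $\|S\|_\nu\geq dk+1$. For $Z=\sum c_lE_l$, the inequality $-\log(1-y)\leq y+y^2$, valid for $|y|\leq\frac12$, gives

$$\mathbb E\exp(\pm Z/2)=\prod_l(1\mp c_l/2)^{-1}\leq\exp(1/2).$$

So $\|Z\|_\nu$ is bounded in terms of $\nu$. By independence, $\|\sum c_lX_l\|_\nu=\|Z\|_\nu/\|S\|_\nu$ and $\|X_0\|_\nu=\|E_0\|_\nu/\|S\|_\nu$. ∎

We now introduce coefficients. Let $\mathbf w$ consist of $\omega$ variables, and let $\kappa\geq1$ be an integer. Let $\Delta\in\mathbb C[x,\mathbf w]$ be nonzero, of degree at most $\kappa H$ in $x$ and at most $\kappa$ in $\mathbf w$. Put $B=\mathbb C[x,\mathbf w,1/\Delta]$.

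For an integer $\sigma\geq0$, let $B_\sigma$ be the space of fractions $b/\Delta^\sigma$, where $b$ is a polynomial of degree at most $\kappa\sigma H$ in $x$ and at most $\kappa\sigma$ in each entry of $\mathbf w$. For $\sigma<0$ put $B_\sigma=0$. Then

$$B_\sigma\subset B_{\sigma+1},\qquad B_\sigma B_{\sigma'}\subset B_{\sigma+\sigma'},\qquad\dim B_\sigma=(\kappa\sigma H+1)(\kappa\sigma+1)^\omega\quad(\sigma\geq0). \tag{2.3}$$

Fix an integer $C\geq1$. The following automorphisms of the $B$-algebra $B[\mathbf T]$ are called *elementary*.

- **(E1)** $\mathbf T_i\mapsto\mathbf G\mathbf T_i$ for all $i$. Here $\mathbf G$ is a permutation matrix, a *dilation* (the identity with one diagonal entry replaced by $g$, where $g,1/g\in B_1$), or a *transvection* (the identity with one off-diagonal entry replaced by $g\in B_1$).
- **(E2)** $T_{ai}\mapsto T_{ai}+\sum_{\operatorname{wt}\beta<i}c_{ai\beta}\,\beta$, where $c_{ai\beta}\in B_{C(i-\operatorname{wt}\beta)}$.

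For a composition $\varphi$ of elementary automorphisms, let $\det\varphi$ be the product of the determinants of its factors of type (E1). Define the $B$-linear bijection

$$\varphi^\sharp=(\det\varphi)^{-j}\varphi .$$

Then $(\varphi\psi)^\sharp=\varphi^\sharp\psi^\sharp$. For an integer $\rho\geq1$, let

$$\mathcal E=\bigoplus_{\alpha\in\mathcal M}B_\rho\,\alpha .$$

**Lemma 2.5.** *Given $d,\omega,C$ and $\eta,\vartheta>0$, there are $k,m,\rho$, depending only on these numbers, such that $\rho<\vartheta j$ and the following holds. For every composition $\varphi$ of $l$ elementary automorphisms, the codimension of $\mathcal E\cap\varphi^\sharp\mathcal E$ in $\mathcal E$ is at most $l\eta\dim\mathcal E$.*

*Proof.* This codimension equals that of $\{Q\in\mathcal E:\varphi^\sharp Q\in\mathcal E\}$, which is subadditive under composition. So we may assume that $\varphi$ is elementary. Put

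$$\mathcal E^\pm=\bigoplus_{\alpha\in\mathcal M}B_{\rho\pm C\operatorname{dev}\alpha}\,\alpha,\qquad\text{so that}\quad\mathcal E^-\subset\mathcal E\subset\mathcal E^+ .$$

We claim that $\varphi^\sharp\mathcal E^-\subset\mathcal E^+$. No elementary automorphism raises the weight, so only the coefficients need to be checked.

- A permutation preserves $\operatorname{dev}$.
- For a dilation in position $a$, we have $\varphi^\sharp\alpha=g^{\deg_a\alpha-j}\alpha$, and the factor lies in $B_{\operatorname{dev}\alpha}$.
- A transvection in row $a$ maps $\alpha$ to an integer combination of terms $g^t\beta$, where $0\leq t=\deg_a\alpha-\deg_a\beta\leq\operatorname{dev}\alpha+\operatorname{dev}\beta$.
- In case (E2), the coefficient of $\beta$ in $\varphi(\alpha)$ lies in $B_{C(\operatorname{wt}\alpha-\operatorname{wt}\beta)}\subset B_{C\operatorname{dev}\beta}$.

This proves the claim. It follows that the codimension is at most $\dim\mathcal E^+-\dim\mathcal E^-$.

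Let $\nu=\omega+1$ and $t=C\operatorname{dev}\alpha/\rho$. By (2.3),

$$\dim B_{\rho+C\operatorname{dev}\alpha}\leq(1+t)^\nu\dim B_\rho,\qquad\dim B_{\rho-C\operatorname{dev}\alpha}\geq(1-\nu t)\dim B_\rho .$$

Averaging over $\mathcal M$ and using Minkowski's inequality, we obtain

$$\frac{\dim\mathcal E^+-\dim\mathcal E^-}{\dim\mathcal E}\leq(1+\|t\|_\nu)^\nu-1+\nu\|t\|_\nu. \tag{2.4}$$

Take $\rho=\lceil C_1m/k\rceil$. For large $m$, Lemma 2.4 gives $\|t\|_\nu\leq CC_0/C_1$. We can thus choose $C_1$, *independently of $k$*, so that (2.4) is at most $\eta$. As $m\to\infty$,

$$\frac\rho j\to\frac{C_1(dk+1)}{k\ell_k}.$$

Since $\ell_k\to\infty$, we get $\rho<\vartheta j$ by choosing first $k$ and then $m$ large enough. ∎

### 2.3. Proof of Theorem 2.3

Let $\mathbf f$ be as in the theorem, and let $d=n-c$.

*Step 1: Normal form.* Differentiate the equations until each has order $e$. This leaves $\mathbf A$ unchanged and preserves the bounds on the degrees. Put $h=e^2+1$. Let $\mathbf w$ consist of the $\omega=n(h+1)$ variables $u_a^{(l)}$ with $l\leq h$. Give these weight $0$, and give the entries of $\mathbf U_i=\mathbf u^{(h+i)}$ weight $i$. For $i\geq1$,

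$$D^{h-e+i}\mathbf P=\mathbf A\mathbf U_i+\mathbf r_i, \tag{2.5}$$

where $\mathbf A$ depends only on $x$ and $\mathbf w$, and $\mathbf r_i$ has order less than $h+i$.

Every monomial of $\mathbf r_i$ has weight at most $i-1$. This is clear if it has at most one factor of positive weight. Otherwise, note that the orders of its factors sum to at most $e^2+h-e+i$. Its weight is then at most $e^2+h-e+i-2h<i$.

For $|I|=d$, let $\Delta_I$ be the minor of $\mathbf A$ formed by the columns outside $I$. Put

$$\mathcal I=\{I:\Delta_I(\mathbf f)\neq0\},\qquad\Delta=\prod_{I\in\mathcal I}\Delta_I,\qquad\kappa=2^{n+1}ne,$$

and define $B$ as in section 2.2. Then $B_1$ contains the coefficients of $\mathbf r_i$, regarded as a polynomial in $\mathbf U_1,\dots,\mathbf U_{i-1}$. It also contains the quotient of any minor of $\mathbf A$ by any $\Delta_I$ with $I\in\mathcal I$.

Choose $I_0\in\mathcal I$, and put $\mathbf T_i=(\mathbf U_i)_{I_0}$. Set (2.5) equal to zero and solve successively for the other entries of $\mathbf U_i$. We claim that the result has the form

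$$\mathbf U_i=\mathbf G\mathbf T_i+\sum_{\operatorname{wt}\beta<i}\mathbf c_{i\beta}\,\beta,\qquad\mathbf c_{i\beta}\in B^{\,n}_{(e+2)(i-\operatorname{wt}\beta)}, \tag{2.6}$$

where $\mathbf G\in B_1^{n\times d}$ is defined by $\mathbf A\mathbf G=0$ and $\mathbf G_{I_0}=\mathbf I$.

Indeed, assume (2.6) for all $l<i$. The coefficient of $\beta$ in an entry of $\mathbf U_l$ then lies in $B_{1+(e+2)(l-\operatorname{wt}\beta)}$. A term of $\mathbf r_i$ has a coefficient in $B_1$, at most $e$ factors from the $\mathbf U_l$, and weight at most $i-1$. Solving (2.5) multiplies it by one more element of $B_1$. Its contribution to the coefficient of $\beta$ therefore lies in $B_\sigma$ with

$$\sigma=2+e+(e+2)(i-1-\operatorname{wt}\beta)=(e+2)(i-\operatorname{wt}\beta).$$

This proves (2.6).

*Step 2: Changes of coordinates.* For $I\in\mathcal I$, let $\varphi_I$ be the $B$-algebra endomorphism of $B[\mathbf T]$ that sends $\mathbf T_i$ to the rows $I$ of (2.6). The entries of $\mathbf G_I^{-1}$ lie in $B_1$ by Cramer's rule. So $\varphi_I$ is the composition of $\mathbf T_i\mapsto\mathbf G_I\mathbf T_i$ with an automorphism of type (E2), where $C=e+3$.

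The sets in $\mathcal I$ index the bases among the rows of $\mathbf G(\mathbf f)$. We can therefore pass from $I_0$ to $I$, within $\mathcal I$, by at most $d$ exchanges of one index. Consider one such exchange, from $J$ to $J'$. Up to permutations, $\mathbf G_{J'}\mathbf G_J^{-1}$ differs from the identity in a single row. That row has entries in $B_1$, and its diagonal entry is $\pm\Delta_{J'}/\Delta_J$. The matrix is thus a product of two permutations, a dilation and $d-1$ transvections.

Hence $\varphi_I$ is a composition of at most $d(d+2)+1\leq n^2$ elementary automorphisms, and $\det\varphi_I=\det\mathbf G_I$. Apply Lemma 2.5 with

$$\eta=\frac1{2^{n+1}n^2},\qquad\vartheta=\frac{\gamma}{\kappa\,(1+\omega(h+1))}.$$

The codimensions of the spaces $\mathcal E\cap\varphi_I^\sharp\mathcal E$ add up to less than $\dim\mathcal E$. So these spaces share a nonzero element. After multiplying by $\Delta^\rho$, we have polynomials $Q_I=\sum_{\alpha\in\mathcal M}b_{I\alpha}\,\alpha$ such that

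$$Q:=Q_{I_0}=(\det\mathbf G_I)^{-j}\varphi_I(Q_I)\neq0\qquad\text{for all }I\in\mathcal I. \tag{2.7}$$

Each $b_{I\alpha}\in\mathbb C[x,\mathbf w]$ has degree at most $\kappa\rho H$ in $x$ and at most $\kappa\rho$ in each entry of $\mathbf w$. The next two steps apply to any solution of (2.7) with these degree bounds.

*Step 3: Vanishing.* Let $\mathbf w(\mathbf f)\in\mathbb F^\omega$ be the value of $\mathbf w$ at $\mathbf f$. The coefficients of $Q$, viewed in $\mathbb F[\mathbf w]$, may all vanish at this point. Let $\mu$ be their least order of vanishing there. Choose a partial derivative $\partial$ of order $\mu$ in $\mathbf w$ such that

$$\bar Q=(\partial Q)|_{\mathbf w=\mathbf w(\mathbf f)}\in\mathbb F[\mathbf T]$$

is nonzero.

The inverse of $\varphi_I^\sharp$ is $B$-linear, and $\Delta(\mathbf f)\neq0$. Hence every $b_{I\alpha}$ also vanishes to order at least $\mu$ at $\mathbf w(\mathbf f)$. When we apply $\partial$ to (2.7) and evaluate at $\mathbf w(\mathbf f)$, only the terms in which all derivatives fall on $b_{I\alpha}$ survive.

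Now substitute $\mathbf T_i=\mathbf f_{I_0}^{(h+i)}$, and let $F\in\mathbb F$ be the resulting value of $\bar Q$. Since the derivatives of $\mathbf f$ satisfy (2.6),

$$F=\pi_I^{-j}\sum_{\alpha\in\mathcal M}(\partial b_{I\alpha})(\mathbf w(\mathbf f))\ \alpha\big(\mathbf f_I^{(h+1)},\dots,\mathbf f_I^{(h+k)}\big)\qquad\text{for all }I\in\mathcal I. \tag{2.8}$$

Here the $\pi_I=\det\mathbf G_I(\mathbf f)$ are the nonzero maximal minors of a basis matrix of $V$.

Let $Z$ be the sum of $H\cdot[\infty]$ and the pole divisors of the entries of $\mathbf w(\mathbf f)$. Since $\deg f_a^{(l)}\leq(l+1)H$, we have $\deg Z\leq(1+\omega(h+1))H$. The pole divisor of each $(\partial b_{I\alpha})(\mathbf w(\mathbf f))$ is at most $\kappa\rho Z$.

At each point $\xi$, use (2.8) with a set $I$ that attains the minimum in (2.1). All derivatives of $\mathbf f_I$ then lie in $\mathcal O_\xi^d$. If $F$ were nonzero, summing over $\xi$ would give

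$$0=\sum_\xi\operatorname{ord}_\xi F\ \geq\ -j\,\delta(\mathbf P,\mathbf f)-\kappa\rho\deg Z\ \geq\ \gamma H\Big(j-\frac\rho\vartheta\Big)>0 .$$

Hence $F=0$.

*Step 4: Independence.* The polynomial $\bar Q$ is nonzero and vanishes at $\mathbf f$, so it is not constant. Differentiate it with respect to a variable of largest weight that occurs in it. The result is nonzero. If it still vanishes at $\mathbf f$, repeat.

The process ends with a partial derivative $\partial'\bar Q$, possibly $\bar Q$ itself, and an index $i\geq1$, with three properties. The polynomial $\partial'\bar Q$ involves only $\mathbf T_1,\dots,\mathbf T_i$. It vanishes at $\mathbf f$. Its gradient with respect to $\mathbf T_i$ does not vanish at $\mathbf f$. Put

$$P_{c+1}=(\partial'\partial Q)|_{\mathbf T_{i+1}=\dots=\mathbf T_k=0}. \tag{2.9}$$

This differential polynomial has order $h+i$ and vanishes at $\mathbf f$. Its symbol at $\mathbf f$ is nonzero and supported in $I_0$. Since $\Delta_{I_0}(\mathbf f)\neq0$, no nonzero combination of the rows of $\mathbf A(\mathbf f)$ is supported in $I_0$. So the enlarged symbol matrix has rank $c+1$.

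*Step 5: Computation.* The constants $k,m,j,\rho$ do not depend on $H$ or on the coefficients of $\mathbf P$. The system (2.7) depends on $\mathbf f$ only through $\mathcal I$.

The algorithm runs through the boundedly many nonempty families $\mathcal I$ for which $\Delta\neq0$, choosing some $I_0$ in each. After clearing denominators, (2.7) is a homogeneous linear system with $O(H)$ equations in the $O(H)$ coefficients of the $Q_I$. It can be set up and solved in $O(H^3)$ operations. If it has a nonzero solution, the algorithm takes one and lists all polynomials of the form (2.9). Their number and size are bounded. ∎

## 3. Blind separation and differential equations

From now on, "bounded" means bounded in terms of $\bar R$ and $\varepsilon$. Sizes refer to $H=(K+1)N$.

Theorem 2.3 cannot be expected to yield a determined system for the sources themselves. If $\mathbf g$ is a polynomial vector of small degree with $\mathbf M\mathbf g=0$, then $\mathbf s+\mathbf g$ gives the same data as $\mathbf s$ and has nearly the same degree. We use this freedom to eliminate the sources from the equations.

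**Theorem 3.1.** *Let $K\leq R\leq\bar R$, and let $N$ exceed a suitable constant. From $\mathbf Y\in\mathbb C^{K\times N}$ one can compute, in $O(N^3)$ operations, a bounded list of systems $(P_1,\dots,P_K)$ with the following properties. Each $P_l$ is a polynomial of bounded size in $x$, the entries of $\mathbf M$, and $\mathbf y,\mathbf y',\mathbf y'',\dots$. For every separated $N_0$-regular model $\theta$ with $R$ sources that fits $\mathbf Y$, one of the systems vanishes at $(\mathbf M,\mathbf y_\theta)$ and has an invertible $K\times K$ symbol with respect to $\mathbf y$ there.*

*Proof.* We add one equation at a time. Suppose that $0\leq c<K$ and that we have equations $P_1,\dots,P_c$ of the stated form and of positive order, which vanish at $(\mathbf M,\mathbf y_\theta)$ and have independent symbols there. Let $W\subset\mathbb F^K$ be the common kernel of these symbols, so that $\dim W=K-c$. It suffices to compute a bounded list of candidates for $P_{c+1}$ without knowing $\theta$.

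*Step 1: An auxiliary system.* Let $\hat{\mathbf y}$ be the polynomial vector of degree less than $N$ with coefficient matrix $\mathbf Y$. Regard $\mathbf M,\mathbf y,\mathbf s,\bar{\mathbf s},\mathbf z$ as unknown functions. Let $\mathbf P$ consist of $P_1,\dots,P_c$ and

$$\mathbf M'=0,\qquad\mathbf y=\mathbf M\mathbf s,\qquad s_r\bar s_r=1\quad(1\leq r\leq R),\qquad x^N\mathbf z=\mathbf y-\hat{\mathbf y}. \tag{3.1}$$

Put $\varepsilon'=\varepsilon/(1+\varepsilon)$, so that $N-N_0\geq\varepsilon'N$, and put $b=\lfloor\varepsilon'N/(4R)\rfloor$. For the model $\theta$, let $\Gamma$ be the vector space of all $\mathbf g\in\mathbb C[x]^R$ of degree at most $b$ with $\mathbf M\mathbf g=0$. Every $\mathbf g\in\Gamma$ gives a solution

$$\mathbf f_{\mathbf g}=\Big(\mathbf M,\ \mathbf y_\theta,\ \mathbf s+\mathbf g,\ \big((s_r+g_r)^{-1}\big)_r,\ x^{-N}(\mathbf y_\theta-\hat{\mathbf y})\Big).$$

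Regularity implies $2\Lambda\leq KN_0$, so all entries of $\mathbf f_{\mathbf g}$ have degree at most $H$. The kernel of the symbol at $\mathbf f_{\mathbf g}$ consists of the vectors

$$\Big(0,\ \mathbf M\mathbf v,\ \mathbf v,\ \big(-v_r(s_r+g_r)^{-2}\big)_r,\ x^{-N}\mathbf M\mathbf v\Big),\qquad\mathbf v\in V:=\{\mathbf v\in\mathbb F^R:\mathbf M\mathbf v\in W\}. \tag{3.2}$$

Since $\mathbf M$ has rank $K$, this kernel has dimension $d=R-c$. That is the number of unknowns minus the number of equations, so $\mathbf f_{\mathbf g}$ is nonsingular. It is covered, because at every point either $s_r+g_r$ or its reciprocal has no pole. We identify the kernel with $V$.

*Step 2: The degree.* For an integer $t\geq0$, let $\mathcal B(t)$ be the bundle in $V$ defined by the following conditions:

- $q_r^2v_r\in\mathcal O_\xi$ for all $r$, at every finite $\xi$;
- in addition $\mathbf M\mathbf v\in x^t\mathcal O_0^K$, at $\xi=0$;
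- $x\mathbf v\in\mathcal O_\infty^R$, at $\xi=\infty$.

A vector that satisfies all these conditions has entries $a_r/q_r^2$ with $\deg a_r<2L_r$, and $\tau_t(\mathbf M\mathbf v)=0$. For $t=N_0$ it is zero by regularity. Hence $\deg\mathcal B(N_0)\leq-d$.

The constant matrix $\mathbf M$ has a right inverse. It therefore maps $V\cap\mathcal O_0^R$ onto $W\cap\mathcal O_0^K$, which is free of rank $K-c$. Consequently,

$$\deg\mathcal B(N)=\deg\mathcal B(N_0)-(K-c)(N-N_0)\leq-d-\varepsilon'N .$$

We compare $\mathcal B(N)$ with the tangent bundle along $\mathbf f_{\mathbf g}$. Let $\mathbf v\in V_\xi$. By (3.2), the pole order of $v_r$ at $\xi$ is at most twice that of $s_r+g_r$. The last block of $\mathbf f_{\mathbf g}$ has no pole at $0$, because $\theta$ fits $\mathbf Y$. So for $\xi=0$ we also have $\mathbf M\mathbf v\in x^N\mathcal O_0^K$.

Thus $V_\xi\subset\mathcal B(N)_\xi$ for finite $\xi$, and $V_\infty\subset x^{2b+1}\mathcal B(N)_\infty$. It follows that

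$$\delta(\mathbf P,\mathbf f_{\mathbf g})\leq-d-\varepsilon'N+d(2b+1)\leq-\varepsilon'N/2 .$$

Theorem 2.3 therefore applies to every $\mathbf f_{\mathbf g}$, with $\gamma=\varepsilon'/(2K+2)$.

*Step 3: Elimination of the sources.* The list from Theorem 2.3 is finite and does not depend on $\mathbf g$. Hence one member $Q$ serves for all $\mathbf g$ in a Zariski dense subset $\Gamma_0\subset\Gamma$. For these $\mathbf g$, we have $Q(\mathbf f_{\mathbf g})=0$, and the symbol of $Q$ does not annihilate the space (3.2). The order $o\geq1$ of $Q$ is bounded, so $b\geq o$ when $N$ is large.

Choose a set $J$ of $R-K$ indices such that the columns of $\mathbf M$ outside $J$ are independent. The equations (3.1) express all unknowns rationally in $x,\mathbf M,\mathbf y,\mathbf s_J$. Substitute these expressions and their derivatives into $Q$, treating $\mathbf M$ as constant. Clear the denominators, which have order zero and do not vanish at any $\mathbf f_{\mathbf g}$.

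The result is a polynomial $\tilde Q$ of bounded size in $x$, $\mathbf M$ and the derivatives of $\mathbf y$ and $\mathbf s_J$ up to order $o$. For $\mathbf g\in\Gamma_0$, it vanishes at $\mathbf f_{\mathbf g}$. By the chain rule, its gradient there with respect to $(\mathbf y^{(o)},\mathbf s_J^{(o)})$ does not annihilate $W\times\mathbb F^{R-K}$.

By density, $\tilde Q(\mathbf f_{\mathbf g})=0$ for all $\mathbf g\in\Gamma$. As $\mathbf g$ varies, $\mathbf g_J$ runs through all polynomial vectors of degree at most $b$. The tuples $(\mathbf g_J,\dots,\mathbf g_J^{(o)})$ form a complex vector space. This space spans $\mathbb F^{(R-K)(o+1)}$ over $\mathbb F$, because the Wronskian of $1,x,\dots,x^o$ is nonzero. It is therefore Zariski dense.

So, once $\mathbf M$ and $\mathbf y_\theta$ are substituted, $\tilde Q$ vanishes *identically* in the variables $\mathbf s_J,\dots,\mathbf s_J^{(o)}$. In particular, its gradient with respect to $\mathbf s_J^{(o)}$ vanishes. Hence, for some $\mathbf v_0\in W$, the expression $(\partial\tilde Q/\partial\mathbf y^{(o)})\,\mathbf v_0$ is a nonzero polynomial in $\mathbf s_J,\dots,\mathbf s_J^{(o)}$ after the same substitution. Its degree is bounded, so it is nonzero at some point of a bounded integer grid.

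Substitute that point for $\mathbf s_J,\dots,\mathbf s_J^{(o)}$ in $\tilde Q$, and call the result $P_{c+1}$. It vanishes at $(\mathbf M,\mathbf y_\theta)$, has order $o$, and has a symbol that does not annihilate $W$.

The algorithm tries all choices of $Q$, $J$ and the grid point. There are boundedly many choices in each of the $K$ rounds. ∎

## 4. Computation

We now prove Theorem 1.4(a). As in [14], we parametrize the solutions of a differential equation by their initial values. We use the following standard result [1, Chapters 11–13].

**Theorem 4.1.** *Fix the number of real variables. Given $S$ polynomial equations and inequalities of degree at most $E$, one can decide whether they have a common real solution, and compute one if so, in a number of operations polynomial in $S$ and $E$.*

*Proof of Theorem 1.4(a).* The algorithm runs through all $R$ with $K\leq R\leq\bar R$, and all orders with $2\Lambda\leq KN_0$. These are polynomially many cases.

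In each case, the requirements that a model be separated, be $N_0$-regular and fit $\mathbf Y$ are polynomial equations and inequalities in the real and imaginary parts of its parameters. Coprimality is expressed by resultants, and the rank conditions by Gram determinants. For bounded $N$, Theorem 4.1 applies directly. For large $N$, we first reduce the number of unknowns to a constant.

Let $\theta$ be a model as in the statement, and take the corresponding system from Theorem 3.1. Differentiate each equation at least once, keeping $\mathbf M$ constant, so as to reach a common bounded order $o+1$:

$$\mathbf A\,\mathbf y^{(o+1)}+\mathbf r=0. \tag{4.1}$$

Here $\mathbf A$ and $\mathbf r$ are polynomial in $x,\mathbf M,\mathbf y,\dots,\mathbf y^{(o)}$. At $\theta$, the determinant of $\mathbf A$ is a nonzero rational function of degree $O(N)$. So among the first $O(N)$ positive integers there is a point $\xi$ at which neither this function nor $q=\prod q_r$ vanishes. The new unknown is

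$$\boldsymbol\zeta=\big(\mathbf M,\mathbf y(\xi),\dots,\mathbf y^{(o)}(\xi)\big),$$

which has boundedly many entries.

Repeated differentiation of (4.1) expresses $\mathbf y^{(l)}$ as a polynomial divided by $(\det\mathbf A)^{2l}$. This polynomial has degree $O(lN)$ in $x$ and degree $O(l)$ in $\mathbf M,\mathbf y,\dots,\mathbf y^{(o)}$. The first $2\Lambda$ Taylor coefficients of $\mathbf y_\theta$ at $\xi$ are thus explicit rational functions of $\boldsymbol\zeta$.

Next we express the sources in these coefficients. A bounded integer grid contains a vector $\mathbf c$ and a skew-symmetric matrix $\boldsymbol\Omega$ such that

$$\mathbf c^T\mathbf m_r\neq0\quad\text{for all }r,\qquad\mathbf m_r^T\boldsymbol\Omega\,\mathbf m_t\neq0\quad\text{for all }r\neq t .$$

The strictly proper functions $\mathbf c^T\mathbf y_\theta$ and $\mathbf m_r^T\boldsymbol\Omega\,\mathbf y_\theta$ then have the reduced denominators $q$ and $q/q_r$, respectively.

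Temporarily normalize all denominators to have the value $1$ at $\xi$. Then $q$ and $q/q_r$ are the solutions of nonsingular Hankel systems in the Taylor coefficients at $\xi$, by Prony's method [13]. Division of power series gives $q_r$. The numerators satisfy the square linear system

$$\sum_r(\mathbf c^T\mathbf m_r)\,p_r\prod_{t\neq r}q_t\equiv q\,\mathbf c^T\mathbf y_\theta\pmod{(x-\xi)^\Lambda},$$

which is nonsingular by the uniqueness of partial fractions. Finally, rescale so that $q_r(0)=1$.

By Cramer's rule, these formulas define a rational map $\boldsymbol\zeta\mapsto\theta(\boldsymbol\zeta)$. Its denominators do not vanish at the true $\boldsymbol\zeta$, and its value there is $\theta$. The formulas involve a bounded number of layers of sums, products and determinants of polynomial size. Their entries are polynomials of polynomial degree in boundedly many variables. So the map can be computed explicitly in $N^{O(1)}$ operations.

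Now require that the denominators be nonzero and that $\theta(\boldsymbol\zeta)$ be separated, be $N_0$-regular and fit $\mathbf Y$. These conditions can be computed in the same way, and Theorem 4.1 applies to them.

The algorithm does this for every system in the list and every choice of $\xi,\mathbf c,\boldsymbol\Omega$, discarding choices for which a denominator vanishes identically. At least one choice has a solution. Any solution, for any choice, is a model with the required properties. ∎

## 5. Uniqueness

The following proof combines a tangent space argument of Terracini type with shift invariance.

*Proof of Theorem 1.4(b).* With $\mathbf M$ and the $q_r$ fixed, the numerators parametrize the vector space

$$\mathcal A=\Big\{\sum_r\mathbf m_r\,a_r/q_r:\ \deg a_r<L_r\Big\}$$

linearly and bijectively. All the corresponding models are $N_0$-regular, and they are separated outside a proper algebraic subset.

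Fix a number of sources $\tilde R\leq\bar R$ and orders $\tilde L_r$ with $2\tilde\Lambda\leq KN_0$. There are finitely many such choices. Let $\mathcal Z$ be the locally closed algebraic set of pairs $(\mathbf y,\tilde\theta)$ such that $\mathbf y\in\mathcal A$, $\tilde\theta$ is an $N_0$-regular model with these orders, and

$$\tau_N(\mathbf y)=\tau_N(\mathbf y_{\tilde\theta}),\qquad\mathbf y\neq\mathbf y_{\tilde\theta}. \tag{5.1}$$

Suppose that the projection $\mathcal Z\to\mathcal A$ has Zariski dense image. Then its differential is surjective at some smooth point $(\mathbf y,\tilde\theta)$ of $\mathcal Z$. Put

$$\tilde{\mathcal A}=\Big\{\sum_r\tilde{\mathbf m}_r\,a_r/\tilde q_r^{\,2}:\ \deg a_r<2\tilde L_r\Big\},\qquad\mathcal S=\mathcal A+\tilde{\mathcal A}.$$

Differentiating the equation in (5.1) gives

$$\tau_N(\mathcal A)\subset\tau_N\Big(\tilde{\mathcal A}+\sum_r\mathbb C^K\tilde s_r\Big).$$

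Since $\tilde{\mathbf m}_r\tilde s_r\in\tilde{\mathcal A}$, it follows that

$$\dim\tau_N(\mathcal S)\leq2\tilde\Lambda+(K-1)\tilde R. \tag{5.2}$$

On the other hand, $\mathcal S$ is invariant under the shift $\mathbf v\mapsto(\mathbf v-\mathbf v(0))/x$. It contains the nonzero element $\mathbf y-\mathbf y_{\tilde\theta}$, which vanishes to order at least $N$ at $0$. By shifting, we find elements of $\mathcal S$ that vanish to each of the exact orders $N_0,\dots,N-1$. Their images under $\tau_N$ are independent, and their images under $\tau_{N_0}$ are zero. Regularity of $\tilde\theta$ and (1.4) now give

$$\dim\tau_N(\mathcal S)\geq\dim\tau_{N_0}(\mathcal S)+N-N_0\geq2\tilde\Lambda+K\bar R,$$

which contradicts (5.2).

So, outside a proper algebraic subset of $\mathcal A$, the model $\tilde\theta$ returned in part (a) satisfies $\mathbf y_{\tilde\theta}=\mathbf y_\theta$. In a separated model, each principal part of $\mathbf y_\theta$ is a multiple of exactly one column $\mathbf m_r$. The term $\mathbf m_rs_r$ is the sum of the principal parts with that direction. Thus $\mathbf y_\theta$ determines the terms, and the two separated models are essentially equal. ∎

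## 6. The number of samples

**Lemma 6.1.** *Prescribe the pole multiplicities of each source. If $N_0\geq N_*$, then the map (1.1) is injective for all mixing matrices and poles outside a proper algebraic subset.*

*Proof.* Injectivity is a Zariski open condition, so one example suffices. Let $\mathbf v(\lambda)=(1,\lambda,\dots,\lambda^{N_0-1})^T$. The space

$$U_r=\{\tau_{N_0}(a/q_r^2):\deg a<2L_r\}\subset\mathbb C^{N_0}$$

is spanned by the vectors $\mathbf v^{(l)}(\lambda)$, $l<2\mu$, where $\lambda$ runs through the poles of source $r$ and $\mu$ is the multiplicity of $\lambda$. We must arrange that $\sum_r\mathbf m_r\otimes U_r$ has dimension $2\Lambda$.

Let $A\subset\mathbb C^{N_0}$ be any subspace. The coordinates of $\mathbf v(\lambda)$ in $\mathbb C^{N_0}/A$ are linearly independent polynomials in $\lambda$, so their Wronskian is nonzero. Adding the poles one at a time, we find that generic poles satisfy

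$$\dim(A+U_r)=\min(N_0,\ \dim A+2L_r). \tag{6.1}$$

In particular, $\dim U_r=2L_r$ for generic poles.

Let $\mathcal G_r$ be the closure, in the Grassmannian, of the set of those spaces $\sum_{t\leq r}\mathbf m_t\otimes U_t$ that have dimension $2\sum_{t\leq r}L_t$. We show by induction that $\mathcal G_r$ contains a space of the form

$$\mathcal W=\big(\operatorname{span}(\mathbf e_1,\dots,\mathbf e_{i-1})\otimes\mathbb C^{N_0}\big)\oplus(\mathbf e_i\otimes A), \tag{6.2}$$

where $\mathbf e_1,\dots,\mathbf e_K$ is the standard basis. For $r=0$, take $\mathcal W=0$.

Suppose that $\mathcal W\in\mathcal G_{r-1}$ has the form (6.2). Choose generic poles for source $r$, so that (6.1) holds. Whenever $\mathbf m_r\neq0$ and the sum $\mathcal W+\mathbf m_r\otimes U_r$ is direct, this sum belongs to $\mathcal G_r$ by continuity.

If $\dim A+2L_r\leq N_0$, take $\mathbf m_r=\mathbf e_i$. Otherwise $A+U_r=\mathbb C^{N_0}$, and $i<K$ because $2\Lambda\leq KN_0$. Take $\mathbf m_r=\mathbf e_i+\eta\,\mathbf e_{i+1}$. For $\eta\neq0$ the sum is direct and contains $\mathbf e_{i+1}\otimes(A\cap U_r)$. As $\eta\to0$, it tends to

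$$\big(\operatorname{span}(\mathbf e_1,\dots,\mathbf e_i)\otimes\mathbb C^{N_0}\big)\oplus\big(\mathbf e_{i+1}\otimes(A\cap U_r)\big).$$

This completes the induction. In particular, $\mathcal G_R$ is not empty, so the required example exists. ∎

*Proof of Theorem 1.5.* (a) The assumption gives $N_0\geq N_*$. Almost all models with the prescribed multiplicities are separated, and by Lemma 6.1 almost all are $N_0$-regular. Now apply Theorem 1.4(b).

(b) Keep $\mathbf M$ fixed. If $KN<2\Lambda$, the data impose fewer polynomial equations than there are source parameters. If $N<2L_r$ for some $r$, the same is true of the first $N$ samples of source $r$ and its $2L_r$ parameters. In both cases, the set of models with the same data has positive dimension at $\theta$. Its points near $\theta$ are separated models. Distinct points give essentially different models, since the fractions are reduced and normalized and the columns of $\mathbf M$ are pairwise independent. ∎

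*Remark 1.* The exceptional sets in Lemma 6.1 and Theorem 1.4(b) are algebraic. The real line and the unit circle are Zariski dense in $\mathbb C$. Theorem 1.5(a) therefore also holds for almost all models with real coefficients, and for almost all models with undamped poles.

## 7. Conclusion

The Hankel-based methods for underdetermined mixtures in section 1.2 need roughly as many samples as there are poles in the signals they process, or more. We have shown that polynomial-time computation is not subject to this restriction. For a bounded number of generic sources without common poles, noise-free mixtures can be separated in polynomial time as soon as the record exceeds the parameter count $N_*$ by a fixed factor $1+\varepsilon$ and a constant. In this setting the number of sources and their orders, whose estimation was left open in [3], are recovered as well.

The algorithm is not practical, and we report no numerical experiments. The order $k$ in Lemma 2.5 is exponential in $1/\vartheta$, and the construction is iterated $K$ times. The differential equations are found in $O(N^3)$ operations, but their order enters the exponent of the running time in section 4. We have not treated noise, common poles, or a number of sources that grows with $N$. It also remains open whether the exponent can be made independent of $\bar R$ and $\varepsilon$.
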